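# Sharp zCDP Constants for Shuffled Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison and Manurangsi computed the tight zero-concentrated differential privacy (zCDP) parameters of several basic mechanisms, and each of their tight bounds equals a KL divergence. We ask what happens when the reports of $n$ users are shuffled. For every $\varepsilon$-DP local randomizer $R$, we prove that the tight parameter is $(C(R)+o(1))/n$ for an explicit variational constant $C(R)$, which also determines the tight Gaussian DP parameter. We then show that binary Randomized Response maximizes $C(R)$ for every $\varepsilon$, although it is not the worst case at any fixed Rényi order once $\varepsilon>\log 2$. Its constant always exceeds the KL constant, by a factor asymptotic to $\varepsilon^2/2$ for large $\varepsilon$. We also find the small- and large-$\varepsilon$ behavior of $C(R)$ for $k$-Randomized Response, RAPPOR and the Laplace mechanism.

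| Local randomizer | $\varepsilon\to0$ | $\varepsilon\to\infty$ | Reference |
|---|---|---|---|
| Worst-case $\varepsilon$-DP (binary RR) | $\varepsilon^2/2$ | $\varepsilon^2e^\varepsilon/4$ | Theorem 12 |
| $\varepsilon$-DP $k$-RR, $k$ fixed | $\varepsilon^2/k$ for $k\le6$ | $\varepsilon^2e^\varepsilon/4$ | Propositions 17, 18 |
| $\varepsilon$-DP RAPPOR | $\varepsilon^2/4$ | $\varepsilon^2e^\varepsilon/16$ | Propositions 17, 18 |
| $\varepsilon$-DP Laplace | $\varepsilon^2/2$ | $\Theta(e^\varepsilon)$ | Propositions 17, 18 |

*Table 1: Asymptotics of $C(R)=\lim_{n\to\infty}n\rho_n(R)$, where $\rho_n(R)$ is the tight zCDP parameter of $n$ shuffled reports. Theorem 9 identifies the limit for every $R$ and $\varepsilon$.*

## 1 Introduction

Zero-concentrated differential privacy (zCDP) [DR16, BS16] summarizes a mechanism by one number that adds up under composition. Steinke [Ste24] showed that the largest value of this number among $\varepsilon$-DP mechanisms is $\varepsilon\tanh(\varepsilon/2)$, attained by binary Randomized Response (RR). Harrison and Manurangsi [HM26] computed it for the Laplace mechanism, RAPPOR, and $k$-RR with $k\le6$, among others. In all these cases the worst Rényi order is $\alpha\to1$, although [HM26] also shows that this fails for large $k$.

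Such randomizers are often followed by a shuffler, which amplifies their privacy [EFM+19, CSU+19, BBGN19]. Rényi bounds for shuffling appear in [GDD+21, FMT21, FMT23]. For $\varepsilon\ge1$, Feldman, McMillan and Talwar [FMT23] bound the divergence by $O(\alpha e^\varepsilon/n)$ for orders up to a constant times $n/(\varepsilon e^\varepsilon)$. Using the trivial bound $\varepsilon$ at higher orders gives $O(\varepsilon^2e^\varepsilon/n)$-zCDP. Sharper asymptotics are known in the regime governed by the variance of the privacy loss [TL26, Shv26]. They do not determine the zCDP parameter, which is a supremum over all orders.

We determine the leading constant of this parameter for every $\varepsilon$-DP randomizer (Theorem 9). We then prove the analogue of Steinke's theorem for shuffling (Theorem 12): the worst randomizer is binary RR, with constant

$$
C_{\rm RR}(\varepsilon)=\sup_{0\le\nu<u}\frac{\log^2\!\big(\nu e^\varepsilon+(1-\nu)e^{-\varepsilon}\big)}{4\left(\nu\log\frac{\nu}{u}+(1-\nu)\log\frac{1-\nu}{1-u}\right)},\qquad u=\frac1{e^\varepsilon+1}. \tag{1}
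$$

To our knowledge, neither statement was known. Both are asymptotic in $n$ with $\varepsilon$ fixed, while the tail bound behind them (Lemma 11) holds for every $n$.

**Features of the constants.** For shuffled binary RR, the zCDP parameter is determined by orders proportional to $n$. To see why, suppose that all users hold the same bit. With probability about $\exp(-ne^{-\varepsilon})$ no report is flipped, and the privacy loss is then the full $\varepsilon$. This event is the term $\nu=0$ of (1), which gives

$$
C_{\rm RR}(\varepsilon)\ge\frac{\varepsilon^2}{4\log(1+e^{-\varepsilon})}. \tag{2}
$$

So the factor $\varepsilon^2$ in the known upper bound is necessary. At $\varepsilon=4$, the right side of (2) is about $220$, whereas the KL constant is about $26$.

## 2 Preliminaries

### 2.1 Privacy and Shuffling

Throughout, $r=e^\varepsilon$, and $N$ is a standard Gaussian variable.

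**Definition 1 (Shuffled mechanism).** A randomizer $R$ is *$\varepsilon$-DP* if $R(x)\le e^\varepsilon R(x')$ as measures for all inputs $x,x'$. The mechanism $S_n^R$ applies $R$ independently to $n$ inputs and outputs the results in uniformly random order. Datasets are neighbors if they differ in one input.

**Definition 2 (zCDP [BS16]).** Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$, with $D_1$ the KL divergence. A mechanism is *$\rho$-zCDP* if its output distributions on neighbors satisfy $D_\alpha\le\rho\alpha$ for all $\alpha\ge1$. We write $\rho_n(R)$ for the least such $\rho$ for $S_n^R$.

**Definition 3 (Gaussian DP [DRS22]).** A mechanism is *$\mu$-GDP* if its output densities $p,q$ on neighbors satisfy, for all $y\ge0$,

$$\int(p-e^yq)_+\le\delta_\mu(y):=\mathbb E\big(e^{\mu N-\mu^2/2}-e^y\big)_+ .$$

Every $\mu$-GDP mechanism is $(\mu^2/2)$-zCDP [DRS22].

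**Limit theorems.** We use two classical results.

**Proposition 4 ([Che52]).** *For bounded i.i.d. variables $X_i$,*

$$\lim_{n\to\infty}\tfrac1n\log\mathbb P(X_1+\dots+X_n\ge0)=\inf_{\lambda\ge0}\log\mathbb Ee^{\lambda X_1}.$$

**Proposition 5 (see [Gol10]).** *A sum of independent centered variables, each at most $b$ in absolute value, is within Wasserstein-1 distance $O(b)$ of the centered Gaussian with the same variance.*

### 2.2 The Constant $C(R)$ and Its Properties

A *triple* of $R$ consists of three output distributions $P,Q,Z$ of $R$, not necessarily distinct, with densities $p,q,z$. Think of $P$ and $Q$ as the two possibilities for the target user, and of $Z$ as another user.

For a bounded, nonconstant $g\ge0$, write $Zg=\int g\,dZ$. Let $Z^g$ have density $gz/Zg$, and let $K_Z(g)=D_1(Z^g\|Z)$.

**Definition 6.** With suprema over all triples of $R$,

$$
C(R)=\sup_{P,Q,Z}\ \sup_g\frac{\log^2(Pg/Qg)}{4K_Z(g)},\qquad V(R)=\sup_{P,Q,Z}\int\frac{(p-q)^2}{z}.
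$$

The variance $V(R)$ underlies the upper shuffle index of [TL26]. The constant $C(R)$ has a dual form in terms of the privacy amplification variable of [BBGN19], with $Z$ as the reference distribution. For $y>0$, let

$$
X=\frac{p-e^yq}{z},\qquad J(y)=-\inf_{\lambda\ge0}\log\mathbb E_Ze^{\lambda X}.
$$

Since $\mathbb E_ZX=1-e^y<0$, we have $J(y)\in(0,\infty]$.

**Lemma 7.** *If $R$ is $\varepsilon$-DP, then $C(R)=\sup_{P,Q,Z}\sup_{0<y<\varepsilon}y^2/(4J(y))$.*

*Proof.* In Definition 6 we may assume $Pg>Qg$, by exchanging $P$ and $Q$. If $0<y<\log(Pg/Qg)$, then $y<\varepsilon$ and $\mathbb E_{Z^g}X\ge0$. The Gibbs inequality $\log\mathbb E_Ze^{\lambda X}\ge\lambda\mathbb E_{Z^g}X-K_Z(g)$ then gives $J(y)\le K_Z(g)$.

Conversely, suppose $J(y)<\infty$. If $Z(X>0)>0$, take $g=e^{\lambda X}$ for the minimizing $\lambda$. Otherwise take $g=\mathbf 1\{X=0\}$. In both cases $Pg=e^yQg$ and $K_Z(g)=J(y)$. ∎

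**Lemma 8.** *Let $R$ be $\varepsilon$-DP and let $\phi(t)=t\log t-t+1$. Normalize $Zg=1$, and put $K=K_Z(g)$ and $y=|\log(Pg/Qg)|$. Then:*

1. *$K\ge Z(S)\,\phi\big(Z^g(S)/Z(S)\big)$ for every event $S$ with $Z(S)>0$.*
2. *$rK\ge\max\{\phi(Pg),\phi(Qg)\}$.*
3. *$y^2/(4K)\le r\,(y^2/4+O(1))$, with an absolute constant. In particular, $C(R)<\infty$.*
4. *$V(R)\le2C(R)$.*

*Proof.* We have $K=\int\phi(g)\,dZ$, and $\phi$ is convex and nonnegative. Jensen's inequality gives item 1. Together with $rZ\ge P$ and $rZ\ge Q$, it also gives item 2.

One of $|\log Pg|$ and $|\log Qg|$ is at least $y/2$, and $\phi(e^t)\ge\phi(e^{-t})$ for $t\ge0$. Hence $rK\ge1-(1+y/2)e^{-y/2}$, which gives item 3.

For item 4, let $v=\int(p-q)^2/z$ and take $g=1+s(p-q)/z$ with $s\downarrow0$. Then $y=sv+O(s^2)$ and $K=s^2v/2+O(s^3)$. ∎

## 3 Shuffled Mechanisms

We first show that $C(R)$ is the sharp constant. The input and output spaces of $R$ are arbitrary.

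**Theorem 9 (zCDP of shuffling).** *For every $\varepsilon$-DP randomizer $R$,*

$$\lim_{n\to\infty}n\rho_n(R)=C(R).$$

*Moreover, for all $c'>c>0$ there is $n_0=n_0(\varepsilon,c,c')$ such that $S_n^R$ is $\sqrt{2c'/n}$-GDP whenever $n\ge n_0$ and $C(R)\le c$.*

It follows that the tight GDP parameter $\mu_n$ satisfies $n\mu_n^2/2\to C(R)$.

### 3.1 Privacy Loss Bound Derivation

When the other users hold different inputs, the likelihood ratio is a ratio of permanents. We show that changing one of those users moves this ratio by only $O(1/n)$, at every output. The proof is a recursive coupling of the kind used for spatial mixing, as in [GMP05].

Fix an array with entries in $[1,r]$. A *system of size $m$* is a choice of $m$ rows and $m$ columns. It carries a random perfect matching, drawn with probability proportional to the product of the matched entries. Two systems are *adjacent* if one is obtained from the other by replacing a single row or a single column.

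**Lemma 10.** *If adjacent systems of size $m$ share a row $i$, the two laws of the column matched to $i$ are within total variation distance $4r^3/m$.*

*Proof.* Let $T_m$ be the largest such distance. The claim is trivial for $m\le4r^3$, so let $m>4r^3$.

Let $a,a'$ be the exchanged rows or columns, and let $v,v'$ be their partners in the two matchings. Deleting $a$ and a candidate partner $j$ from the first system leaves the same system as deleting $a'$ and $j$ from the second. Let $\pi_j$ be its permanent.

The laws of $v$ and $v'$ are each proportional to $\pi_j$ times an entry in $[1,r]$. Both therefore dominate $\pi_j/(r\sum_l\pi_l)$, so they can be coupled to agree with probability at least $1/r$. The numbers $\pi_j$ are within a factor $r$ of one another, because their matrices differ in one row or column. Hence $\mathbb P(i\in\{v,v'\})\le2r^2/m$.

Given $v$ and $v'$, the remaining matchings are those of two systems of size $m-1$. These systems are equal if $v=v'$, and adjacent otherwise. By induction,

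$$
T_m\le\frac{2r^2}m+\Big(1-\frac1r\Big)\frac{4r^3}{m-1}\le\frac{2r^2}m+\Big(1-\frac1{2r}\Big)\frac{4r^3}m=\frac{4r^3}m. \qquad∎
$$

Now fix neighboring datasets in which the first user's report has law $P$ or $Q$, and the other reports have laws $Z_2,\dots,Z_n$. Put $Z_1=Q$, let $Y_i\sim Z_i$ be independent, and let $H$ be their shuffle. Let $L$ be the log-likelihood ratio of the first dataset to the second, evaluated at $H$. Note that $|L|\le\varepsilon$.

**Lemma 11.** *If $C(R)\le c$, then for all $n\ge1$ and $y>0$,*

$$\mathbb P\big(L\ge y+4r^5/n\big)\le\exp\big(-ny^2/(4c)\big). \tag{3}$$

*Furthermore, with $W=\frac1n\sum_i\frac{p-q}{z_i}(Y_i)$,*

$$e^L-1=\mathbb E[W\mid H]+\xi,\qquad \mathbb E\xi^2=O_\varepsilon(n^{-2}). \tag{4}$$

*Proof.* Define

$$a_i=\mathbb E\big[\tfrac p{z_i}(Y_i)\mid H\big],\qquad b_i=\mathbb E\big[\tfrac q{z_i}(Y_i)\mid H\big].$$

Relative to the law of $H$, these are the densities of the shuffled output when $Z_i$ is replaced by $P$ and by $Q$, respectively. In particular, $e^L=a_1/b_1$.

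Form an array whose columns are the $n$ reports and whose rows are the densities $q,z_1,\dots,z_n$. Rescale each column so that its entries lie in $[1,r]$. Shuffled densities are proportional to permanents. Thus $a_i/b_i$ is the mean of $p/q$ at the column matched to the row $q$, in the system that omits the row $z_i$. These systems are pairwise adjacent, so Lemma 10 gives

$$|a_i/b_i-e^L|\le4r^4/n\quad\text{and}\quad|\log(a_i/b_i)-L|\le4r^5/n. \tag{5}$$

**Proof of (3).** The event is empty if $y\ge\varepsilon$, so let $y<\varepsilon$. Put $X_i=\frac{p-e^yq}{z_i}(Y_i)$. On the event in (3), the bound (5) gives $\mathbb E[X_i\mid H]=a_i-e^yb_i\ge0$ for *every* $i$. For any $\lambda_i\ge0$, the probability of the event is therefore at most

$$\mathbb E\exp\Big(\sum_i\lambda_i\,\mathbb E[X_i\mid H]\Big)\le\prod_i\mathbb Ee^{\lambda_iX_i},$$

by Jensen's inequality and independence. Optimize each $\lambda_i$ and apply Lemma 7.

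**Proof of (4).** Let $a$ and $b$ be the averages of the $a_i$ and of the $b_i$, so that $a-b=\mathbb E[W\mid H]$. The ratio $a/b$ is a weighted average of the $a_i/b_i$, and $b\ge1/r$. Since $a/b-1=(a-b)+(a-b)(1-b)/b$, the bound (5) gives

$$|\xi|\le4r^4/n+r\,|a-b|\,|1-b|.$$

Both $a-b$ and $1-b$ are conditional means of averages of independent, bounded, centered variables. Their fourth moments are thus $O_\varepsilon(n^{-2})$, and Cauchy–Schwarz finishes the proof. ∎

### 3.2 From Privacy Loss to zCDP

*Proof of Theorem 9.* We prove the GDP bound, which implies $\limsup n\rho_n(R)\le C(R)$, and then the matching lower bound.

**Proof of the upper bound.** Let $\mu=\sqrt{2c'/n}$, $y=t/\sqrt n$ with $t\ge0$, and $\Psi(s,t)=\mathbb E(\sqrt{2s}\,N-t)_+$. We must show that $\delta(y):=\mathbb E(e^L-e^y)_+$ is at most $\delta_\mu(y)$. Since $e^a-e^y\ge a-y$ for $a\ge y\ge0$,

$$\sqrt n\,\delta_\mu(y)\ge\Psi(c',t+c'/\sqrt n). \tag{6}$$

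Assume $\sqrt n\ge\max\{4r^5,c'\}$. We have $\delta(y)\le r\int_y^\infty\mathbb P(L>s)\,ds$. So for $t\ge1$, (3) and (6) give

$$
\sqrt n\,\delta(y)\le\int_t^\infty re^{-(s-1)^2/(4c)}\,ds,\qquad
\sqrt n\,\delta_\mu(y)\ge\int_t^\infty\mathbb P\big(\sqrt{2c'}N>s+1\big)\,ds .
$$

Because $c'>c$, the second integrand exceeds the first beyond some $T=T(\varepsilon,c,c')\ge1$. This handles $t\ge T$.

For $t\le T$, (4) and Jensen's inequality give $\delta(y)\le\mathbb E(W-y)_++O_\varepsilon(1/n)$. The variance of $\sqrt nW$ is at most $V(R)\le2c$. By Proposition 5,

$$\sqrt n\,\delta(y)\le\Psi(c,t)+O_\varepsilon(n^{-1/2}).$$

The difference $\Psi(c',t)-\Psi(c,t)$ has a positive minimum on $[0,T]$, and $\Psi$ is 1-Lipschitz in $t$. Comparing with (6) proves the claim for all $n\ge n_0(\varepsilon,c,c')$.

**Proof of the lower bound.** Fix a triple and $y>0$ with $J(y)<\infty$, and give all other users the law $Z$. Relative to $Z^{\otimes n}$, the two shuffled outputs have densities $U_P=\frac1n\sum_i\frac pz(Y_i)$ and $U_Q=\frac1n\sum_i\frac qz(Y_i)$. Hence

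$$
e^{(\alpha-1)D_\alpha}=\mathbb E_{Z^{\otimes n}}\big[U_P^\alpha U_Q^{1-\alpha}\big]\ge r^{-1}e^{(\alpha-1)y}\;Z^{\otimes n}(U_P\ge e^yU_Q). \tag{7}
$$

By Proposition 4, the last probability is $e^{-nJ(y)+o(n)}$. Taking $\alpha=2nJ(y)/y$ gives $\liminf n\rho_n(R)\ge y^2/(4J(y))$. Lemma 7 completes the proof. ∎

## 4 Worst-Case $\varepsilon$-DP Randomizers

We next maximize $C(R)$ over all randomizers.

**Theorem 12 (Worst-case zCDP of shuffling).** *For every $\varepsilon>0$, every $\varepsilon$-DP randomizer satisfies $C(R)\le C_{\rm RR}(\varepsilon)$, with equality for binary RR. Consequently,*

$$\lim_{n\to\infty}\ n\sup_{R\ \varepsilon\text{-DP}}\rho_n(R)=C_{\rm RR}(\varepsilon).$$

This cannot be proved one order at a time, as the following comparison shows.

**Proposition 13.** *Let $R$ be $\varepsilon$-DP and fix $\alpha\ge1$. The worst-case value of $nD_\alpha/\alpha$ for $S_n^R$ tends to $V(R)/2$. For binary RR, $V=(r-1)^2/r$ and $C_{\rm RR}(\varepsilon)>V/2$ for every $\varepsilon>0$. For $3$-RR, $V\ge2(r-1)^2/(r+2)$, which exceeds the binary value when $r>2$.*

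### 4.1 Reduction to Binary and Ternary RR

Fix $0<y<\varepsilon$, and write

$$\gamma=e^y,\qquad A=r-\gamma,\qquad B=\gamma r-1,\qquad D=\gamma-1 .$$

Then $B-A=(\gamma-1)(r+1)$ and $B+A=(\gamma+1)(r-1)$. Consider binary RR with $Z=P$, and $3$-RR with three distinct inputs. Their values of $\mathbb E_Ze^{\lambda X}$ are

$$
M_2(\lambda)=\frac{e^{-\lambda B}+re^{\lambda A/r}}{r+1},\qquad
M_3(\lambda)=\frac{e^{\lambda A}+e^{-\lambda B}+re^{-\lambda D/r}}{r+2}.
$$

The function $M_2$ is minimized at $\lambda_*=\log(B/A)/(B+A/r)$, and

$$Ae^{\lambda A/r}\le Be^{-\lambda B}\qquad\text{for }0\le\lambda\le\lambda_*. \tag{8}$$

Formula (1) is the supremum in Definition 6 for this binary triple, restricted to $Pg>Qg$. There $\nu$ is the $Z^g$-probability of the symbol favored by $Q$. The proof of Lemma 7 therefore gives

$$M_2(\lambda_*)\le\exp\big(-y^2/(4C_{\rm RR})\big). \tag{9}$$

The next lemma starts from the staircase decomposition of [KOV16], which was also applied to shuffling in [FMT23].

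**Lemma 14.** *For every triple of an $\varepsilon$-DP randomizer and every $\lambda\in[0,\lambda_*]$,*

$$\mathbb E_Ze^{\lambda X}\le\max\{M_2(\lambda),M_3(\lambda)\}.$$

*Proof.* At each output, $(p,q,z)$ is a nonnegative combination of patterns in $\{1,r\}^3$. The integrand $z\exp(\lambda(p-\gamma q)/z)$ is convex and homogeneous of degree one. Splitting outputs into patterns therefore cannot decrease its integral.

Let $m_i$ be the total weight of the pattern with $r$ only in coordinate $i$, and let $\bar m_i$ be the weight of the complementary pattern. Since $P,Q,Z$ have equal mass, $m_i-\bar m_i$ does not depend on $i$. Pairing complementary patterns expresses the split triple as a mixture of the following:

- three copies of binary RR, each separating one of $P,Q,Z$ from the other two;
- $3$-RR, or the triple formed by its complementary patterns;
- a triple with $P=Q=Z$.

In each component, $X$ has mean $-D$. Every pattern except $(r,1,1)$ has $X\in[-B,A/r]$. The variable behind $M_2$ lives on the endpoints of this interval, so by convexity each component without that pattern has value at most $M_2(\lambda)$.

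The remaining components are $3$-RR and the binary RR with $Z=Q$. The latter has value $\widetilde M_2(\lambda)=(e^{\lambda A}+re^{-\lambda B/r})/(r+1)$. We have $\widetilde M_2(0)=M_2(0)$, and

$$
(r+1)(M_2-\widetilde M_2)'(\lambda)=Be^{-\lambda B}\big(e^{\lambda B(1-1/r)}-1\big)-Ae^{\lambda A/r}\big(e^{\lambda A(1-1/r)}-1\big).
$$

This is nonnegative on $[0,\lambda_*]$ by (8) and $B>A$. ∎

### 4.2 Controlling Ternary RR

In the first range of parameters, binary RR dominates directly. In the second, ternary RR may be worse at the given $y$, but it stays below the bound (2).

**Lemma 15.** *If $r\le2$ or $y\ge2\varepsilon/3$, then $M_3(\lambda_*)\le M_2(\lambda_*)$.*

*Proof.* The function $e^{\lambda_*x}$, minus its linear interpolant at $-B$ and $A/r$, equals $(x+B)(x-A/r)F(x)$, where $F$ is a second divided difference. The variables behind $M_2$ and $M_3$ have the same mean, so

$$(r+2)(M_3-M_2)(\lambda_*)=\frac{(r-1)^2}r\Big[(\gamma+1)A\,F(A)-(B+\gamma)F(-D/r)\Big].$$

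By the integral formula for divided differences, $F(x)$ is a positive mixture of the functions $e^{s\lambda_*x}$ with $s\in[0,1]$. Therefore

$$\frac{F(A)}{F(-D/r)}\le e^{\lambda_*(A+D/r)}=(B/A)^\theta,\qquad\theta=\frac{A+1}{\gamma(r+1)}\in(0,1).$$

It suffices to prove $(\gamma+1)A(B/A)^\theta\le B+\gamma$. We claim that this follows from

$$(A+1)\big(1+\min\{\gamma-1/\gamma,\ \log(B/A)\}\big)\le\gamma(\gamma+1). \tag{10}$$

Put $G=B+\gamma-(\gamma+1)A=\gamma(\gamma+1)-(A+1)$. If the minimum in (10) is its first term, Bernoulli's inequality gives

$$(\gamma+1)A\big((B/A)^\theta-1\big)\le(\gamma+1)\theta(B-A)=(A+1)(\gamma-1/\gamma)\le G.$$

If it is the second term, then

$$\theta\log\frac BA\le\frac G{\gamma(r+1)}\le\frac G{B+\gamma}\le\log\frac{B+\gamma}{(\gamma+1)A}.$$

Either inequality proves the claim.

**Proof of (10).** If $A+1\le\gamma$, it is immediate. If $r\le2$, the left side is at most

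$$(3-\gamma)(2\gamma-1)=\gamma(\gamma+1)-3(\gamma-1)^2.$$

In the remaining case, write $\gamma=c^2$. Then $2c^2-1<r\le c^3$, which forces $c^2>c+1$. Also $B/A=\gamma+(\gamma^2-1)/A\le2c^2+1$. With $v=c+1/c-2\ge0$,

$$2c^2+1\le2(v+2)^2-3\le7(1+v+v^2/2)\le e^{v+2}.$$

Hence $\log(B/A)\le c+1/c$, and the left side of (10) is at most

$$(c^3-c^2+1)(1+c+1/c)=c^4+1+1/c\le c^4+c^2. \qquad∎$$

**Lemma 16.** *If $r>2$ and $y<2\varepsilon/3$, then some $\lambda\in[0,\lambda_*]$ satisfies*

$$\max\{M_2(\lambda),M_3(\lambda)\}\le\exp\big(-y^2/(4C_{\rm RR})\big).$$

*Proof.* Put $w=y/\varepsilon<2/3$ and $u=1/(r+1)<1/3$. By (2), the right side is at least $(1-u)^{w^2}$. Reparameterize by

$$h=\frac{\lambda(A+B)}2,\qquad\tau=\frac{B-A}{B+A}=\frac{\tanh(y/2)}{\tanh(\varepsilon/2)}.$$

We first check that

$$\tau\ge\sigma w,\qquad\text{where }\ \sigma=\max\Big\{1,\frac5{4(1+u)}\Big\}. \tag{11}$$

Concavity of $\tanh$ gives $\tau/w\ge\frac32\tanh(\varepsilon/3)/\tanh(\varepsilon/2)\ge1$. Writing $r=c^3$, it also gives

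$$\frac{(1+u)\tau}w\ge\frac{3(c+1)(c^3+2)}{2(c^2+1)(c^2+c+1)}\ge\frac54 .$$

The last inequality is equivalent to $(c^4+7)+(c^3+7c)\ge10c^2$, whose left side is at least $4\sqrt7c^2$ by AM–GM.

The value of $h$ at $\lambda_*$ is

$$h_*=\frac{2\operatorname{artanh}\tau}{1+\tau+(1-\tau)/r}\ge\frac{4(\tau+\tau^3/3)}{3+\tau}\ge\frac65\tau .$$

We choose $h=\min\{h_*,\frac85w\}$, which therefore lies in $[\frac65w,\frac85w]$.

**Proof of the bound on $M_2$.** If $h=h_*$, use (9). Otherwise $\lambda B=h(1+\tau)\ge s:=\frac85w(1+w)$. By (8),

$$r(e^{\lambda A/r}-1)\le\lambda Ae^{\lambda A/r}\le\lambda Be^{-\lambda B}.$$

Hence $(1-M_2)/u\ge1-(1+\lambda B)e^{-\lambda B}\ge1-(1+s)e^{-s}$. The quantity $(1-(1-u)^{w^2})/u$ increases with $u$, so it suffices to show

$$f(w):=1-(1+s)e^{-s}-3\big(1-(2/3)^{w^2}\big)\ge0\qquad\text{on }[0,2/3].$$

With $\ell=\log\frac32$, the derivative $f'(w)$ has the sign of

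$$\log\frac{2.56(1+w)(1+2w)}{6\ell}-1.6w-(1.6-\ell)w^2 .$$

This expression is concave, and it is positive at $w=0$. So $f'$ changes sign at most once, from positive to negative. Since $f(0)=0$ and $f(2/3)>0.53-0.50>0$, the bound follows.

**Proof of the bound on $M_3$.** We have

$$(r+2)(1-M_3)=2\big(1-e^{-h\tau}\cosh h\big)+r\big(1-e^{-2h\tau u/r}\big). \tag{12}$$

It suffices to show that this is at least $w^2\psi(u)$, where $\psi(u)=-(1+u)\log(1-u)/u$. Indeed, this gives $M_3\le1+w^2\log(1-u)\le(1-u)^{w^2}$.

The right side of (12) is increasing in $\tau$ and concave in $h$. By (11), we may therefore take $\tau=\sigma w$ and $h=\kappa w$ with $\kappa\in\{\frac65,\frac85\}$. Then $h^2\le5/4$, so

$$\log\cosh h\le\frac{h^2}2-\frac{h^4}{12}+\frac{h^6}{45}\le\frac{h^2}2-\frac{h^4}{18}.$$

Insert this in (12) and apply $1-e^{-t}\ge t-t^2/2$ to both terms. Using $2\sigma^2u^2/r\le1/9$ and $w^2\le4/9$, we find that (12) is at least $w^2\Phi_\kappa(u)$, where

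$$
\Phi_\kappa(u)=2\kappa\sigma(1+u)-\kappa^2-\frac49\left[\Big(\kappa\sigma-\frac{\kappa^2}2+\frac{2\kappa^4}{81}\Big)^2-\frac{\kappa^4-\kappa^2}9\right]_+ .
$$

On $[\frac14,\frac13]$ we have $\sigma=1$, so $\Phi_\kappa$ is affine. On $[0,\frac14]$, the product $\sigma(1+u)$ is constant and the expression being squared is positive and convex, so $\Phi_\kappa$ is concave. The function $\psi$ is convex, because its power series has positive coefficients. It remains to compare values at the three endpoints:

| $u$ | $0$ | $1/4$ | $1/3$ |
|---|---|---|---|
| $\Phi_{6/5}(u)$ | $>1.28$ | $>1.46$ | $>1.66$ |
| $\Phi_{8/5}(u)$ | $>1.29$ | $=1.44$ | $>1.70$ |
| $\psi(u)$ | $1$ | $5\log\frac43<1.439$ | $4\log\frac32<1.622$ |

Thus $\Phi_\kappa\ge\psi$ on $[0,\frac13]$. ∎

*Proof of Theorem 12.* Lemmas 14–16 and (9) give $J(y)\ge y^2/(4C_{\rm RR})$ for every triple and every $y\in(0,\varepsilon)$. By Lemma 7, $C(R)\le C_{\rm RR}$. Binary RR attains equality through its triple with $Z=P$. The limit follows because the upper bound in Theorem 9 is uniform in $R$. ∎

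### 4.3 Non-Optimality of Fixed Orders

*Proof of Proposition 13.* By (4) and the boundedness of $\xi$, we have $\mathbb E(e^L-1)^2\le V(R)/n+O(n^{-3/2})$ and $\mathbb E|e^L-1|^3=O(n^{-3/2})$. Since $\mathbb Ee^L=1$, Taylor expansion gives $D_\alpha\le\alpha V(R)/(2n)+O(n^{-3/2})$. For the datasets in (7), expanding around $U_P=U_Q=1$ gives

$$D_\alpha=\frac{\alpha}{2n}\int\frac{(p-q)^2}z+O(n^{-3/2}).$$

This proves the limit. The stated values of $V$ are direct computations.

For the strict inequality, put $s=1-\nu r-(1-\nu)/r$ in (1), so that $s\downarrow0$ as $\nu\uparrow u$. The numerator is $s^2(1+s+O(s^2))$, and the denominator is $\frac{2s^2}V(1+s/3+O(s^2))$. Their ratio is $\frac V2(1+\frac23s+O(s^2))$, which exceeds $V/2$ for small $s$. ∎

## 5 $k$-Randomized Response, RAPPOR and Laplace

We now derive Table 1. The randomizers are as follows.

- $k$-RR reports its input with probability $r/(r+k-1)$, and each other symbol with probability $1/(r+k-1)$.
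- RAPPOR flips each bit of a one-hot encoding independently with probability $1/(\sqrt r+1)$.
- The Laplace randomizer adds Laplace noise of scale $1/\varepsilon$ to an input in $[0,1]$.

### 5.1 Small $\varepsilon$

For small $\varepsilon$, shuffling essentially divides the tight zCDP parameter by $n$. The $\varepsilon\to0$ column of Table 1 then follows from the values of $\rho_1$ in [Ste24, HM26].

**Proposition 17.** *Uniformly over $\varepsilon$-DP randomizers with $\varepsilon\le1$, we have $C(R)=e^{O(\sqrt\varepsilon)}\rho_1(R)$.*

*Proof.* Write $\approx$ for equality up to a factor $e^{O(\sqrt\varepsilon)}$. Fix $P$ and $Q$, and let $\ell=\log(p/q)$. For bounded $f$, define $\Lambda_f(t)=\log\mathbb E_Pe^{t(f-\mathbb E_Pf)}$. As in [BG99], the Gibbs variational principle gives

$$s(f):=\sup_{t>0}\frac{\Lambda_f(t)}{t^2}=\sup_g\frac{\big(\operatorname{Cov}_P(g,f)/Pg\big)_+^2}{4K_P(g)},$$

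and the last supremum may be restricted to $g=e^{tf}$ with $t>0$.

We have $Zg\cdot K_Z(g)=\inf_{c>0}\int c\,\phi(g/c)\,dZ$. The integrand is nonnegative, so $K_Z(g)\approx K_P(g)$; this is the comparison of [HS87]. Also,

$$\log(Pg/Qg)\approx1-Qg/Pg=\operatorname{Cov}_P(g,1-e^{-\ell})/Pg.$$

Hence $C(R)\approx\sup_{P,Q}s(1-e^{-\ell})$. The map $t\mapsto1-e^{-t}$ has slope in $[1/r,r]$ on $[-\varepsilon,\varepsilon]$. So $\operatorname{Cov}_P(g,1-e^{-\ell})\approx\operatorname{Cov}_P(g,\ell)$ whenever $g$ is an increasing function of $\ell$. It follows that $s(1-e^{-\ell})\approx s(\ell)$.

Finally,

$$\frac{D_{1+t}(P\|Q)}{1+t}=\frac{D_1(P\|Q)+t\cdot\Lambda_\ell(t)/t^2}{1+t}.$$

Here $D_1=\mathbb E_P[\ell-1+e^{-\ell}]\approx\operatorname{Var}_P(\ell)/2\le s(\ell)$. For $t\le\varepsilon^{-1/2}$, tilting by $e^{t\ell}$ changes variances by a factor $e^{O(\sqrt\varepsilon)}$, so $\Lambda_\ell(t)/t^2\approx D_1$. For larger $t$, the weight on $D_1$ is at most $\sqrt\varepsilon/(1+\sqrt\varepsilon)$. Therefore $\sup_\alpha D_\alpha(P\|Q)/\alpha\approx s(\ell)$. ∎

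### 5.2 Large $\varepsilon$

Without shuffling, all three randomizers have $\rho_1\sim\varepsilon$ for large $\varepsilon$. Shuffling separates them.

**Proposition 18.** *As $\varepsilon\to\infty$, we have $C(R)\sim\varepsilon^2e^\varepsilon/4$ for $k$-RR with fixed $k\ge2$, $C(R)\sim\varepsilon^2e^\varepsilon/16$ for RAPPOR, and $C(R)=\Theta(e^\varepsilon)$ for Laplace.*

*Proof.* **Lower bounds.** Take $Z=P=R(x)$ and $Q=R(x')$. Let $g$ be the indicator of the complement of an event $S$, so that $K_Z(g)=-\log(1-P(S))$. The following choices give the three bounds.

| Randomizer | Event $S$ | $P(S)$ | $Qg$ |
|---|---|---|---|
| $k$-RR | the output is $x'$ | $\sim1/r$ | $\sim(k-1)/r$ |
| RAPPOR | bit $x$ is $0$ and bit $x'$ is $1$ | $\sim1/r$ | $\sim2/\sqrt r$ |
| Laplace, $x=0$, $x'=1$ | the output is at least $1$ | $1/(2r)$ | $1/2$ |

For the upper bounds we use the notation of Lemma 8. For $k$-RR, apply item 3 with $y\le\varepsilon$.

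**Upper bound for RAPPOR.** We may assume $Pg\ge Qg$. If $K\ge4/r$, then $y^2/(4K)\le\varepsilon^2r/16$. So suppose $K<4/r$. Item 2 gives $Pg=O(1)$.

There is an event $S$ on which $q=z$ and which has $Z(S)\ge1/(4\sqrt r)$. If $Z=Q$, take the whole space. Otherwise, require the two bits indexed by the inputs of $Z$ and $Q$ to be zero. For large $\varepsilon$, item 1 forces $Z^g(S)\ge Z(S)/2$, and hence $Qg\ge1/(8\sqrt r)$. Thus $y\le\varepsilon/2+O(1)$, and item 3 finishes the bound.

**Upper bound for Laplace.** By symmetry between $P$ and $Q$, it suffices to show that $\beta=Qg$ satisfies $\log^2\beta=O(rK)$. For $\beta\ge1/4$, this follows from item 2.

Otherwise, let $d/\varepsilon\le1$ be the distance between the centers of $Z$ and $Q$. Since $\beta\ge e^{-d}$, the number $s=\log\frac1{4\beta}$ lies in $[0,d]$. Cut the line between the centers, at distance $s/\varepsilon$ from the center of $Q$, and let $S$ be the side containing that center.

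Then $Z(S)=e^{s-d}/2$, and $q/z\ge e^{d-2s}$ on $S$. It follows that $Z^g(S)/Z(S)\le2\beta e^s=1/2$. By item 1, $rK\ge\phi(1/2)/(8\beta)=\Omega(\log^2\beta)$. ∎

## 6 Conclusion

We found the leading constant in the zCDP and GDP guarantees of every shuffled $\varepsilon$-DP randomizer, and showed that binary RR has the largest one. For large $\varepsilon$, a Gaussian approximation based on the variance of the privacy loss can understate the zCDP parameter by a factor of order $\varepsilon^2$.

The exact value of $\rho_n(R)$ at finite $n$ remains open. For practical accounting, a first step would be to improve the term $4e^{5\varepsilon}/n$ in (3), which we did not optimize. It would also be interesting to find the worst bounded range randomizer under shuffling, and to decide whether Theorem 12 extends to the adaptively chosen randomizers of [EFM+19, FMT21].
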